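# A Doubling Law for Depth Extrapolation in Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a looped transformer for more loops than it saw in training can solve harder instances, but it can also destroy a correct answer. For one linear-attention block on graph connectivity, Yang et al. (2026) proved that training at depth $K$ gives a finite window of safe test depths, with a length exponential in $K$. We ask: *how long can this window be for an arbitrary looped architecture?* For every smooth block, including softmax transformers, we prove that a trained model whose sensitivity grows by a factor $e^\lambda>1$ per loop cannot keep its state at rest beyond depth $(1+o(1))(2K+\lambda^{-1}\log(1/\omega))$. Here $\omega$ is the size of a random perturbation of the training gradient, such as weight decay toward a random initialization. The bound holds with high probability at all stationary points at once, on any finite data set and under any distribution of training depths up to $K$. The same method bounds the hardness that any test-time rule can reach. Both bounds are attained on graph connectivity, where the exponential window turns out to be the $\log(1/\omega)$ term.

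## 1 Introduction

A looped transformer applies the same block many times, so its depth can be chosen after its weights are fixed (Dehghani et al., 2019). One hopes to train with few loops and solve harder instances with more (Schwarzschild et al., 2021; Geiping et al., 2025). The obstacle is overthinking: a model that has reached the answer may lose it by continuing to loop (Bansal et al., 2022).

Yang et al. (2026) explained this effect in a solvable model of graph connectivity. Their block cubes a graph operator at each loop. Training leaves a small bias in the weights, and later loops amplify it until false connections appear. For a fixed training distribution, this happens only at a depth exponential in the training depth $K$. Their analysis uses linear attention, population training and symmetric initialization to reduce the model to one scalar. They leave softmax attention, finite samples and other tasks open. Behind these extensions lies a general question: *how far beyond its training depth can any trained looped model be trusted?*

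A one-parameter calculation suggests an answer. Suppose each loop multiplies a weight error by $\Lambda>1$. The loss at depth $K$ then has curvature $\Lambda^{2K}$, so a gradient perturbation of size $\omega$ moves the optimum by $\omega\Lambda^{-2K}$. This error becomes visible after $2K+\log_\Lambda(1/\omega)$ loops. A general block is much harder to analyze. It has many growth rates, its good weights may form a singular set, and its loss may have exponentially many stationary points. We prove that the same bound nevertheless holds. Our contributions are the following.

- **We bound the precision of training.** When the hidden state moves little per loop on average, the sensitivity at a test depth is essentially at most the square of the amplification seen in training, divided by $\omega$ (Theorem 1). The reciprocal of this quantity limits how finely training can tune any direction in weight space (Theorem 2).

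- **We prove a doubling law.** For fixed $\omega>0$, an exponentially sensitive trained model cannot hold its state beyond depth $(2+o(1))K$ (Theorem 3). We assume no symmetry, convexity, realizability or hyperbolicity.

- **We bound the reachable hardness.** For models with a trainable input bias, no number of test loops and no halting rule can overcome the precision limit (Corollary 2). This also covers models that never overthink.

- **We show that the bounds are tight.** On graph connectivity the window ends at $2K+\log_3(1/\omega)+O(1)$. With supervision at every loop, it ends at $2K+O(1)$ even without a perturbation (Proposition 1).

We know of no earlier bound on the extrapolation window of trained models that holds for a general architecture.

## 2 Related Work

**Training theory for looped transformers.** Trained linear looped blocks provably implement preconditioned gradient descent (Gatmiry et al., 2024) and the power method (Wu et al., 2026). Ye et al. (2026) relate the learning of connectivity to the training data, and Takanami and Pehlevan (2026) derive overthinking in linear in-context learning. The closest work is Yang et al. (2026), from which we take the notion of an extrapolation window and our tight example. Each of these works treats a specific block and task.

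**Stability and random depth.** Labovich (2026) studies the fixed points of general looped networks. Viakhirev et al. (2026) measure whether trained loops settle and give a sufficient condition for an answer to persist. Sampling the training depth is a common remedy for overthinking (Geiping et al., 2025; Kuo et al., 2026). Our bounds apply to every depth distribution with bounded support.

**Sensitivity of unrolled models.** Unstable dynamics cause exploding gradients and rough loss landscapes (Mikhaeil et al., 2022; Wang et al., 2023). That line of work passes from the sensitivity of the dynamics to the roughness of the loss. Our main step runs the other way: the curvature of the training loss bounds the sensitivity at depths that training never visits.

**Tools.** The random perturbation follows smoothed analysis (Spielman and Teng, 2004), and we count stationary points in the manner of Kac and Rice. Lemma 1 is the reparametrization argument of Yomdin (1987) and Gromov (1987). The counting step in Lemma 2 follows the polynomial approximation method of Yomdin (1985). Lemma 5 is a standard estimate for exponential dichotomies (Coppel, 1978).

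## 3 Problem Setting

**Looped model.** Fix a finite list of inputs and stack their hidden states into one vector $h$. A block with weights $\theta\in\mathbb R^d$ starts from $h_0(\theta)$ and iterates $h_{t+1}=\Phi_\theta(h_t)$. It may reread the inputs at every loop. We include the weights in the state:
$$
x_t(\theta)=(\theta,h_t)\in\mathbb R^m,\qquad x_{t+1}=\Psi(x_t),\qquad \Psi(\theta,h)=(\theta,\Phi_\theta(h)).
$$
We consider trajectories in a fixed compact set $\mathcal X$. We assume that $h_0$, $\Phi$ and the loss $\ell(x)$ are $C^\infty$ near this set. This allows softmax attention, residual connections, GELU or SwiGLU layers, normalization, and a trainable readout with cross-entropy loss.

**Training.** For a probability vector $\mu$ on $\{0,\dots,K\}$ and $\alpha\in[0,1]$, the objective is
$$
\mathcal L(\theta)=\sum_{k=0}^K\mu_k\,\ell(x_k(\theta))+\frac\alpha2|\theta|^2 .
$$
Fixed depth, random depth and supervision at every loop are special cases. Let $\zeta$ be a random vector with a bounded density supported in $[-R,R]^d$, and let $0<\omega\le1$. We call $\theta$ **trained** if
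$$
\nabla\mathcal L(\theta)=\omega\zeta. \tag{1}
$$
For $\alpha=\omega$, these are the stationary points under the penalty $\frac\omega2|\theta-\zeta|^2$, which is weight decay toward a random initialization. One may also read $\omega\zeta$ as the gradient error left by an optimizer. Our results hold for all solutions of (1) simultaneously, so it does not matter which one training finds.

**Trajectories.** We use two conditions on the motion of the state.

**Definition 1.** Suppose $x_0(\theta),\dots,x_T(\theta)\in\mathcal X$.

- The weights are *$\delta$-calm through depth $T$* if $\sum_{t<T}|x_{t+1}-x_t|\le\delta T$.
- They *$\delta$-hold through depth $T$* if $|x_t-x_T|\le\delta$ for all $\delta T\le t\le T$.

Holding describes a model that reaches an answer and keeps it. Calmness is much weaker and permits slow drift and computation in several stages. If every loop decreases a bounded energy by a fixed multiple of $|h_{t+1}-h_t|^2$, the path length is $O(\sqrt T)$ and calmness is automatic for large $T$.

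**Amplification and sensitivity.** Let $\rho(x)$ be the spectral radius of $D\Psi(x)$. It is the larger of $1$ and the spectral radius of $\partial_h\Phi$. Writing $Dx_t$ for the derivative in $\theta$, define
$$
\mathsf A_k=\prod_{t<k}\rho(x_t),\qquad
\lambda_T=\frac1T\log\|Dx_T\|\ge0,\qquad
S=1+\|\nabla^2\mathcal L\| .
$$
These are the amplification over $k$ loops, the sensitivity exponent and the sharpness.

Constants may depend on the model, the inputs, $\mathcal X$, the law of $\zeta$ and stated accuracy parameters. They never depend on $K,T,\mu,\alpha$ or $\omega$.

## 4 Training Precision

The loss ignores everything after loop $K$. It still limits what the trained model can do there.

**Theorem 1 (Squaring law).** *For every $\epsilon>0$ there are $\delta,c,T_0>0$ with the following property. If $T\ge\max\{K,T_0\}$, then with probability at least $1-e^{-cT}$, every trained $\theta$ that is $\delta$-calm through depth $T$ satisfies*
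$$
\|Dx_T\|\le e^{\epsilon T}\,\frac{\mathsf A_K^2}{\omega}.
$$

The next result applies to any property of the weights that requires fine-tuning. Call a measurable set $\mathcal B\subset\mathbb R^d$ **$r$-thin** if, for some fixed direction, every line in that direction meets $\mathcal B$ in a set of length at most $r$. No other regularity is required.

**Theorem 2 (Limit of fine-tuning).** *For every $\epsilon>0$ there are $\delta,K_0>0$ with the following property. Let $K\ge K_0$, $\omega\ge e^{-K}$ and $\mathsf A\ge1$, and let $\mathcal B$ be $r$-thin. The probability that $\mathcal B$ contains a trained $\theta$ that is $\delta$-calm through depth $K$ and has $\mathsf A_K\le\mathsf A$ is at most*
$$
e^{\epsilon K}\,\frac{r\,\mathsf A^2}{\omega}.
$$

*Proof idea.* Move the right-hand side of (1) along a line and follow the trained weights. Calm trajectories have little entropy, so $x_T$ oscillates only subexponentially often along the resulting curves. Since $x_T$ is bounded, its derivative with respect to the right-hand side is usually at most about $1/\omega$. Converting this to a derivative in $\theta$ costs one factor of the Hessian, and $S$ is at most about $\mathsf A_K^2$. The same argument bounds the total variation of the density of trained weights, which gives Theorem 2 (Appendices A and B).

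## 5 Extrapolation

We now bound the test depth (Section 5.1) and the test hardness (Section 5.2), and then show that both bounds are attained (Section 5.3).

### 5.1 How many test loops?

**Theorem 3 (Doubling law).** *For every $\epsilon>0$ there are $\delta,c,T_0>0$ with the following property. If $T\ge\max\{K,T_0\}$, then with probability at least $1-e^{-cT}$, every trained $\theta$ that $\delta$-holds through depth $T$ satisfies*
$$
\lambda_T\,(T-2K)\le\log\frac1\omega+\epsilon T. \tag{2}
$$

For fixed $\omega$, a model that holds its state well beyond depth $2K$ therefore has a sensitivity exponent close to zero. The factor $2$ does not depend on the task, the architecture or the growth rate.

*Proof idea.* While the state is held, its first two derivatives obey a linear recursion with almost constant coefficients. Their size at depth $K$ is then essentially at most the $K/T$ power of their size at depth $T$. The former bounds the sharpness, and the sharpness bounds the latter. Combining the two inequalities gives (2) (Appendix C).

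It follows that training near any exponentially sensitive algorithm produces a window that closes.

**Corollary 1 (The window closes).** *Suppose that the trajectory of $\theta_*$ converges to $(\theta_*,h_*)$, that the trajectory and its limit lie in the interior of $\mathcal X$, and that $\limsup_t\lambda_t(\theta_*)\ge\lambda>0$. For every $\epsilon>0$ there are $\delta,c>0$, a depth $t_1$ and a neighborhood $U$ of $\theta_*$ such that the following holds for all large $K$. With probability at least $1-e^{-cK}$, every trained $\theta\in U$ has $|h_{t_1}-h_*|\le\delta/2$, but $|h_t-h_*|>\delta$ at some depth*
$$
t_1<t\le\Big\lceil(1+\epsilon)\Big(2K+\frac1\lambda\log\frac1\omega\Big)\Big\rceil. \tag{3}
$$

**Example 1 (Connectivity with unconstrained weights).** For a graph $G$ on $N$ vertices with Laplacian $L_G$, Yang et al. (2026) use
$$
H_0=P_G=I-\frac{L_G}{2\max\{1,d_{\max}(G)\}},\qquad H_{t+1}=\mathcal N(H_tWH_t^\top H_tV),
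$$
where $\mathcal N$ normalizes each row to sum to one. The target is the component projector $\Pi_G=\lim_jP_G^j$. Let $E=\mathbf 1\mathbf 1^\top/N$ and $e_t=(3^t-1)/2$. For $W=e^{-s}(I-E)+E$ and $V=I$, they show that
$$
H_t=E+e^{-se_t}\big(P_G^{3^t}-E\big). \tag{4}
$$
At the ideal weights $W=V=I$, the derivative in $s$ is $-e_t(P_G^{3^t}-E)$. Its norm is at least $e_t$ when $G$ is disconnected. Corollary 1 thus applies with $\lambda=\log3$, with all $2N^2$ weights trainable, on any finite training set that contains a disconnected graph.

### 5.2 How much harder can test instances be?

One might avoid overthinking by halting early or by using a contracting block. Theorem 2 limits these approaches too.

Suppose the model sees an input $u$ only through $u+b$, where $b$ is a block of trainable weights. Learned positional embeddings added to a fixed input encoding have this form. A **test-time rule** is any Borel $\{0,1\}$-valued function of the entire hidden trajectory on the test input and of the weights other than $b$. It may use any number of loops, any halting criterion and any decoder.

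Fix an input $u$ and a unit direction $v$. We say that $\theta$ **resolves scale $r$** if the rule outputs $0$ on $u$ and outputs $1$ on $u+av$ for every $a\in[r,1]$.

**Corollary 2 (Hardness ceiling).** *Under the conditions of Theorem 2, fix any test-time rule and any $r\in(0,1)$. The probability that some trained $\theta$, $\delta$-calm through depth $K$ and with $\mathsf A_K\le\mathsf A$, resolves scale $r$ is at most $e^{\epsilon K}r\mathsf A^2/\omega$.*

This is a statement about outputs, and it assumes nothing about the dynamics after loop $K$.

**Example 2 (A weak bridge).** Let $u$ encode a graph with two components, and let $u+av$ join them by an edge of weight $a$. The spectral gap is of order $a$, so the hardness in the sense of Yang et al. is $\log_3(1/a)+O(1)$. With high probability, a calm trained block with $\mathsf A_K\le3^{K+o(K)}$ reaches hardness at most $2K+\log_3(1/\omega)+o(K)$. A block that contracts after a bounded transient has $\mathsf A_K=O(1)$ and reaches only $\log_3(1/\omega)+o(K)$.

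### 5.3 The bounds are attained

Consider the family (4) with trainable $s$ and $\alpha=0$. Fix a training distribution, let $c_G$ be the number of components of $G$, and put
$$
\kappa=\mathbb E(c_G-1),\qquad \nu_k=\mathbb E\|P_G^{3^k}-\Pi_G\|_F^2 .
$$
Assume $\kappa,\nu_1>0$. Yang et al. compute the loss $\frac12\mathbb E\|H_k-\Pi_G\|_F^2$ as
$$
\ell_k(s)=\tfrac12\big[\kappa(1-e^{-se_k})^2+\nu_ke^{-2se_k}\big]. \tag{5}
$$
Their decoder declares $i$ and $j$ connected when $H_{ij}/\sqrt{H_{ii}H_{jj}}>\tau$, for a fixed $\tau\in(0,1)$. Let $T_{\max}$ be the last depth at which it recovers all labels of a fixed disconnected test graph.

**Proposition 1 (Tightness).** *As $K\to\infty$:*

1. *Train at depth $K$ with $\zeta$ uniform on $[1,2]$ and $3^K\nu_K\le\omega\le1$. There is a trained $s$ with $T_{\max}=2K+\log_3(1/\omega)+O(1)$. For each $\delta>0$, it $\delta$-holds through a depth $T=T_{\max}-O(1)$ at which $\lambda_T=\log3+O(1/T)$.*
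2. *Train with $\mu$ uniform on $\{1,\dots,K\}$ and no perturbation. Every minimizer has $T_{\max}=2K+O(1)$.*
3. *The exponent $2$ in Theorem 1, Theorem 2 and Corollary 2 cannot be lowered.*

At the smallest $\omega$ in part 1, the endpoint is $K+\log_3(1/\nu_K)+O(1)$. This is the exponentially large endpoint of Yang et al. Their window therefore requires the perturbation to be doubly exponentially small in $K$. Any fixed perturbation reduces it to about $2K$. By part 2, so does the bias from supervising shallow loops.

## 6 Conclusion & Limitations

Training fixes the weights of a looped model only to a precision set by the square of the amplification it sees. For a model that keeps amplifying while it holds an answer, this precision runs out at twice the training depth. The same precision limits how close to a decision boundary a test instance can be.

The results are asymptotic in depth for a fixed model and data set, and we do not estimate the constants. They require smooth blocks and bounded, calm trajectories, so they exclude ReLU, hard attention and sustained chaotic motion. Theorem 3 concerns the hidden state, and a decoder may remain correct after that state moves. The theorem also allows an attracting solution to hold forever. Corollary 2 restricts such a solution only on tasks with instances very close to the decision boundary.

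## Appendix A. Calm Trajectories: Supporting Results

Multiply $h_0$, $\Phi$ and $\ell$ by smooth cutoffs equal to one near $\mathcal X$ (near its projection, for $h_0$). This changes neither the trajectories in $\mathcal X$ nor their derivatives. We may thus assume that these maps are globally smooth and compactly supported. Fix $L\ge2$ with $\|D\Psi\|\le L$.

Write $\mathcal C_T$ for the compact set of weights that are $\delta$-calm through depth $T$. In each lemma, "for small $\delta$ and large $T$" means that $\delta$ is chosen after the stated parameters, and that $T\ge K$ then exceeds a constant. We take accuracy parameters $\eta$ to be at most one.

### A.1 Charts

Let $[f]_p=\max_{1\le j\le p}\sup\|D^jf\|$. We use the following published result.

**Algebraic lemma** (Gromov, 1987; Burguet, 2008). *For every polynomial map $Q:\mathbb R^d\to\mathbb R^m$ of degree at most $p$, the set $\{u\in[0,1]^d:|Q(u)|\le2\}$ is covered by the images of at most $C(p,d,m)$ maps $\phi:[0,1]^d\to[0,1]^d$ of class $C^p$ with $[\phi]_p\le1$ and $[Q\circ\phi]_p\le1$.*

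**Lemma 1.** *Fix $p$ and $\eta>0$. For small $\delta$ and large $T$, the set $\mathcal C_T$ is covered by the images of at most $e^{\eta T}$ charts $\psi:[0,1]^d\to\mathbb R^d$ with $\|x_t\circ\psi\|_{C^p}\le C$ for all $t\le T$.*

*Proof.* Increase $p$ so that $L^{d/p}\le e^{\eta/4}$. Let $q$ be an integer to be fixed below. Choose $\beta>0$ so that $\beta^{j-1}\|D^j\Psi^q\|\le1$ everywhere for $2\le j\le p$.

**1. One reference sequence.** Fix points $\bar x_0,\dots,\bar x_T\in\mathcal X$ and put $y_i=(x_{iq}-\bar x_{iq})/\beta$. Then $y_{i+1}=f_i(y_i)$ for maps with $[f_i]_p\le L^q$.

We claim that $\{\theta:|y_j|\le1\text{ for }j\le i\}$ is covered by $C_0(C_1L^{qd/p})^i$ charts satisfying $[y_j\circ\psi]_p\le1$ for all $j\le i$, where $C_1$ depends only on $p,d,m$. For $i=0$, use small affine cubes covering a bounded set.

Given a chart at stage $i$, the chain rule gives $[y_{i+1}\circ\psi]_p\le CL^q$. In this induction step, $C$ depends only on $p,d,m$. Divide the cube into at most $CL^{qd/p}$ subcubes and rescale each to unit size. On each one, $y_{i+1}\circ\psi$ then differs from its Taylor polynomial $Q$ of degree $p-1$ by at most $1$ in $C^p$.

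The points with $|y_{i+1}|\le1$ lie in $\{|Q|\le2\}$. Compose with the maps from the algebraic lemma. The chain rule gives $[y_j\circ\psi\circ\phi]_p\le C$ for all $j\le i+1$, and one more bounded subdivision restores the bound $1$. This proves the claim.

Choose $q$ with $C_1^{1/q}\le e^{\eta/4}$. The weights whose trajectories stay within $\beta$ of $(\bar x_t)$ are now covered by $C_0e^{\eta T/2}$ charts. Applying fewer than $q$ further steps of $\Psi$ bounds every $x_t\circ\psi$ in $C^p$.

**2. Few reference sequences.** Fix a $\beta/2$-net of $\mathcal X$ with $n_0$ points. Given a calm trajectory, start at a net point within $\beta/2$ of $x_0$. Keep that point until the trajectory is more than $\beta$ away, and then choose a new one in the same way. Each change uses path length at least $\beta/2$. Hence at most
$$
\sum_{j\le2\delta T/\beta}\binom Tj n_0^{\,j+1}\le e^{\eta T/4}
$$
reference sequences are needed, for small $\delta$ and large $T$. ∎

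### A.2 A Jacobian integral

Put $\Delta=\det\nabla^2\mathcal L$. Call a function of $\theta$ **admissible** if it is $\Delta$ or an entry of $\nabla\mathcal L$, $\nabla^2\mathcal L$, $x_t$ or $Dx_t$, with $t\le T$. By the chain rule, there is a constant $B_0$ such that all admissible functions, their gradients and $\|Dx_T\|$ are bounded by $e^{B_0T}$ on $\mathcal C_T$.

**Lemma 2.** *Fix $B,\eta>0$. For small $\delta$ and large $T$, every map $F=(f_1,\dots,f_d)$ with admissible entries and every bounded Borel function $w\ge0$ on $\mathbb R^d$ satisfy*
$$
\int_{\mathcal C_T}w(F)\,|\det DF|\,d\theta\le e^{\eta T}\int w+e^{-BT}\sup w .
$$

*Proof.* Take the charts of Lemma 1 with accuracy $\eta/2$ and an order $p\ge5$ to be fixed below. In each chart, write $J=\det D\psi$.

**1. Discard degenerate points.** Remove the points where $|\det DF|\le e^{-(B+1)T}$. Also remove the images of the sets $\{|J|\le e^{-(B+dB_0+2)T}\}$. These images have total volume at most $e^{-(B+dB_0+1)T}$, while $|\det DF|\le e^{dB_0T}$. The removed points therefore contribute at most $e^{-BT}\sup w$.

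By the area formula, it remains to show that each chart contains at most $e^{\eta T/2}$ remaining solutions of $F=y$, for every $y$. We may assume $|y|_\infty\le e^{B_0T}$.

**2. Clear denominators.** Where $J\ne0$, any smooth $f$ satisfies
$$
(\nabla f)\circ\psi=J^{-1}\operatorname{adj}(D\psi)^\top\nabla(f\circ\psi).
$$
The functions $\psi$, $x_t\circ\psi$ and $\mathcal L\circ\psi$ are bounded in $C^p$. In the chart, first derivatives in $\theta$ have denominator $J$, second derivatives have denominator $J^3$, and $\Delta$ has denominator $J^{3d}$. All numerators are bounded in $C^{p-2}$. Thus
$$
\widetilde F=J^{3d}\,(F\circ\psi-y)
$$
agrees on $\{J\ne0\}$ with a function on the cube whose $C^{p-2}$ norm is at most $Ce^{B_0T}$. We use the same name for that function.

At a remaining solution, $\widetilde F=0$ and $|\det D\widetilde F|=|J|^{3d^2+1}|\det DF|$. There is therefore a constant $B_1$, **independent of $p$**, such that $Z=e^{B_1T}$ bounds both $\|\widetilde F\|_{C^{p-2}}$ and $\|(D\widetilde F)^{-1}\|$ at these zeros, once $T$ is large.

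**3. Count the zeros.** By Taylor's theorem, these zeros are at least $cZ^{-2}$ apart. Divide the cube into at most $CZ^{6d/(p-3)}$ subcubes of side at most $Z^{-6/(p-3)}$. On one subcube, let $Q$ be the Taylor polynomial of $\widetilde F$ of degree $p-3$. On that subcube,
$$
|Q-\widetilde F|+\|DQ-D\widetilde F\|\le CZ^{-5},
$$
and $\|D^2Q\|\le CZ$ on $[-1,2]^d$.

At one of our zeros $u_0$ in the subcube, we get $|Q(u_0)|\le CZ^{-5}$ and $\|DQ(u_0)^{-1}\|\le2Z$. The map $u\mapsto u-DQ(u_0)^{-1}Q(u)$ is then a contraction of a ball of radius $CZ^{-4}$ about $u_0$. Its fixed point is a nondegenerate zero of $Q$. By the separation above, distinct $u_0$ give distinct zeros of $Q$. Bézout's theorem allows at most $p^d$ of them.

Each chart thus contains at most $CZ^{6d/(p-3)}$ remaining solutions. Choosing $p$ with $6dB_1/(p-3)<\eta/2$ completes the proof. ∎

## Appendix B. Training Precision: Proofs

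All calm trained weights lie in
$$
\mathcal R=\{\theta\in\mathcal C_T:|\nabla\mathcal L|_\infty\le R\omega\}.
$$
The density of $\omega\zeta$ is at most $C\omega^{-d}$. For every measurable $\mathcal B\subset\mathcal R$, the area formula gives
$$
\Pr(\mathcal B\text{ contains a trained }\theta)
=\Pr\big(\omega\zeta\in\nabla\mathcal L(\mathcal B)\big)
\le C\omega^{-d}\int_{\mathcal B}|\Delta|\,d\theta. \tag{6}
$$

### B.1 The main inequality

**Lemma 3.** *Fix $B,\eta>0$. For small $\delta$, large $T$ and $\omega\ge e^{-BT}$, every admissible $f$ satisfies*
$$
\int_{\mathcal R}\frac{|\Delta|\,|\nabla f|}{S\,(\omega^d+|f|)}\,d\theta\le e^{\eta T}\omega^{d-1}.
$$

*Proof.* Let $F_j$ be $\nabla\mathcal L$ with its $j$th entry replaced by $f$, and let $M=\nabla^2\mathcal L$. Cramer's rule gives $\det DF_j=(\operatorname{adj}(M)\nabla f)_j$. Since $\Delta\,\nabla f=M\operatorname{adj}(M)\nabla f$, we have
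$$
|\Delta|\,|\nabla f|\le S\sum_{j=1}^d|\det DF_j|.
$$
Apply Lemma 2 to each $F_j$, with parameters $(2dB,\eta/2)$ and the weight
$$
w(y)=\frac{\mathbf 1\{|y_j|\le e^{B_0T}\}}{\omega^d+|y_j|}\prod_{i\ne j}\mathbf 1\{|y_i|\le R\omega\}.
$$
On $\mathcal R$ we have $w(F_j)=1/(\omega^d+|f|)$. Moreover, $\int w\le CT\omega^{d-1}$ and $e^{-2dBT}\sup w\le\omega^d$. Summing over $j$ proves the lemma. ∎

### B.2 Sharpness and amplification

**Lemma 4.** *Fix $\eta>0$. For small $\delta$ and large $T$, we have $S\le e^{\eta T}\mathsf A_K^2$ on $\mathcal C_T$.*

*Proof.* Put $\eta'=\eta/10$. Schur triangularization and $\rho\ge1$ give $\|D\Psi(x)^q\|\le Cq^m\rho(x)^q$ on $\mathcal X$. Fix $q$ with $2Cq^m\le e^{\eta'q}$. By uniform continuity of $D\Psi$ and $\rho$, there is $\beta>0$ with the following property. Over any $q$ consecutive steps of total path length at most $\beta$, the product of the Jacobians has norm at most $e^{\eta'q}$ times the product of the values $\rho(x_t)$.

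For $s\le t\le T$, divide $[s,t)$ into blocks of $q$ steps and a remainder. At most $\delta T/\beta$ blocks have path length above $\beta$. Each of them, and the remainder, contributes a factor of at most $L^q$. For small $\delta$ and large $T$, this gives
$$
\|D\Psi(x_{t-1})\cdots D\Psi(x_s)\|\le e^{2\eta'T}\,\mathsf A_t/\mathsf A_s .
$$
In particular, $\|Dx_t\|\le Ce^{2\eta'T}\mathsf A_t$. Next, unroll
$$
D^2x_{t+1}=D\Psi(x_t)\,D^2x_t+D^2\Psi(x_t)[Dx_t,Dx_t]. \tag{7}
$$
Since $\mathsf A_t$ is nondecreasing, we obtain $\|D^2x_t\|\le CTe^{6\eta'T}\mathsf A_t^2$. The lemma follows from
$$
S\le C\max_{k\le K}\big(\|Dx_k\|^2+\|D^2x_k\|\big). \tag{8}
$$
∎

### B.3 Proof of Theorem 1

If $\omega<e^{-B_0T}$, the conclusion follows from $\|Dx_T\|\le e^{B_0T}$. Otherwise, apply Lemma 3 with $B=B_0$. For an admissible $f$, let
$$
\mathcal B_f=\Big\{\theta\in\mathcal R:\ |\nabla f|>e^{2\eta T}\,\frac S\omega\,(1+|f|)\Big\}.
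$$
Lemma 3 gives $\int_{\mathcal B_f}|\Delta|\le e^{-\eta T}\omega^d$. By (6), $\mathcal B_f$ contains a trained point with probability at most $Ce^{-\eta T}$.

Take a union bound over the entries of $x_T$ and $Dx_T$, and use that $x_T$ is bounded. With probability at least $1-Ce^{-\eta T}$, every calm trained $\theta$ satisfies
$$
\|Dx_T\|\le Ce^{2\eta T}\,\frac S\omega,\qquad
\|D^2x_T\|\le Ce^{4\eta T}\Big(\frac S\omega\Big)^2. \tag{9}
$$
The first inequality and Lemma 4 prove the theorem for any $\eta\le\epsilon/4$. ∎

### B.4 Proof of Theorem 2

Take $T=K$ and $\bar S=e^{\eta K}\mathsf A^2$. By Lemma 4, the trained weights in question lie in $\mathcal R'=\mathcal R\cap\{S\le\bar S\}$.

**1. A Lipschitz cutoff.** Define
$$
\Gamma=\max\Big\{\frac{|\nabla\mathcal L|_\infty}{R\omega},\ \ \frac S{\bar S},\ \ \frac1{\delta K}\sum_{t<K}|x_{t+1}-x_t|,\ \ 1+\max_{t\le K}\operatorname{dist}(x_t,\mathcal X)\Big\}
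$$
and $\chi=(2-\Gamma)_+\in[0,1]$. The function $\chi$ is Lipschitz, has compact support and equals one on $\mathcal R'$. On its support, $S\le2\bar S$. The support also lies in the version of $\mathcal R$ defined by $2R$, $2\delta$ and the closed $1$-neighborhood of $\mathcal X$. Choose $\delta$ so that Lemma 3 applies to this larger set with $B=1$.

On the support of $\chi$, the entries of $\nabla\mathcal L$, $\nabla^2\mathcal L$ and $x_t$ are $O(\omega)$, $O(\bar S)$ and $O(1)$, respectively. Therefore, almost everywhere,
$$
|\nabla\chi|\le C\sum_f\frac{|\nabla f|}{\omega^d+|f|},
$$
where $f$ runs over these $O(K)$ entries.

**2. Total variation.** Let $\varphi=\chi\cdot(|\Delta|-\omega^d)_+$. Almost everywhere on the support of $\chi$,
$$
|\nabla\varphi|\le|\Delta|\,|\nabla\chi|+\frac{2|\Delta|\,|\nabla\Delta|}{\omega^d+|\Delta|}.
$$
Applying Lemma 3 to each term gives $\int|\nabla\varphi|\le CK\bar Se^{\eta K}\omega^{d-1}$.

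**3. Integrate over the thin set.** On each line in the thin direction, the maximum of $\varphi$ is at most the integral of $|\nabla\varphi|$ along that line. Fubini's theorem gives $\int_{\mathcal B}\varphi\le r\int|\nabla\varphi|$ and $\operatorname{vol}(\mathcal B\cap\mathcal R')\le Cr$. Since $|\Delta|\le\varphi+\omega^d$ on $\mathcal R'$, inequality (6) bounds the probability by
$$
Cr\Big(\frac{K\bar Se^{\eta K}}\omega+1\Big)\le e^{3\eta K}\,\frac{r\mathsf A^2}\omega .
$$
Take $\eta\le\epsilon/3$. ∎

## Appendix C. Extrapolation: Proofs

### C.1 Interpolation in depth

**Lemma 5.** *Let $M$ be a square matrix with no eigenvalue of modulus $e^\gamma$. There are $\beta,C>0$ with the following property. If $z_{t+1}=M_tz_t$ and $\|M_t-M\|\le\beta$ for $t_0\le t<T$, then for $t_0\le t\le T$,*
$$
|z_t|\le C\big(e^{\gamma(t-t_0)}|z_{t_0}|+e^{\gamma(t-T)}|z_T|\big).
$$

*Proof.* Replacing $z_t$ by $e^{-\gamma t}z_t$ reduces the claim to $\gamma=0$. Split $z=z^-+z^+$ along the stable and unstable subspaces of $M$. Choose a norm $\max\{|z^-|,|z^+|\}$ in which the restrictions satisfy $\|M_-\|,\|M_+^{-1}\|\le\vartheta<1$. In this norm, $\|M_t-M\|\le\beta'=O(\beta)$.

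Let $Z$ be the largest norm of any $z_t$. The recursion gives $|z_t^-|\le(\vartheta+\beta')Z$ for $t>t_0$. Solving it for the unstable part gives $|z_t^+|\le\vartheta(1+\beta')Z$ for $t<T$. Both factors are below one for small $\beta$, so $Z=\max\{|z_{t_0}^-|,|z_T^+|\}$. ∎

### C.2 Proof of Theorem 3

Inequality (2) is immediate if $T\le2K$ or $\omega<e^{-B_0T}$, so assume neither holds. For large $T$, weights that $\delta$-hold are $C\delta$-calm, with $C$ depending only on $\mathcal X$. We may therefore work on the event (9).

For a unit vector $v$, put
$$
z_t=\big(Dx_tv\otimes Dx_tv,\ D^2x_t[v,v]\big),\qquad Y_t=\max_{|v|=1}|z_t|.
$$
By (7), $z_{t+1}=M(x_t)z_t$ for the continuous matrix function
$$
M=\begin{pmatrix}D\Psi\otimes D\Psi&0\\ D^2\Psi&D\Psi\end{pmatrix}.
$$
We have $1\le Y_t\le Ce^{Ct}$. Hence $Y_T=e^{\sigma T}$ for some $\sigma$ in a fixed interval $[0,B_2]$, and $\sigma\ge2\lambda_T$.

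**1. Uniform use of Lemma 5.** For each $x\in\mathcal X$, choose a finite set of exponents $\gamma$ that meets every interval $[a,a+\eta]$ with $a\in[0,B_2]$. Choose it so that $M(x)$ has no eigenvalue of modulus $e^\gamma$ for any of these exponents. Lemma 5 applies, for all of them, to trajectories in some neighborhood of $x$. Finitely many such neighborhoods cover $\mathcal X$. Take $\delta$ so small that each closed $\delta$-ball centered in $\mathcal X$ lies in one of them.

**2. Interpolate.** Let $t_0=\lceil\delta T\rceil$. After shrinking $\delta$, we have $Y_t\le e^{\eta T}$ for $t\le t_0$. The states $x_{t_0},\dots,x_T$ lie in one of the neighborhoods. Choose one of its exponents $\gamma\in[\sigma,\sigma+\eta]$. For $t_0\le k\le T$, Lemma 5 gives
$$
Y_k\le Ce^{\gamma k}\big(Y_{t_0}+e^{(\sigma-\gamma)T}\big)\le Ce^{\sigma k+2\eta T}.
$$
The last bound also holds for $k<t_0$. By (8), $S\le Ce^{\sigma K+2\eta T}$.

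**3. Combine.** By (9),
$$
e^{\sigma T}=Y_T\le Ce^{4\eta T}(S/\omega)^2\le C\omega^{-2}e^{2\sigma K+8\eta T}.
$$
For large $T$, this gives $\sigma(T-2K)\le2\log(1/\omega)+9\eta T$. Since $\lambda_T\le\sigma/2$, inequality (2) follows for any $\eta\le\epsilon/5$. ∎

### C.3 Proof of Corollary 1

Let $x_*=(\theta_*,h_*)$ and $\epsilon'=\lambda\epsilon/(4+4\epsilon)$. Choose $\gamma\in(\lambda-\epsilon',\lambda)$ so that $D\Psi(x_*)$ has no eigenvalue of modulus $e^\gamma$. Take $\delta$ so small that the closed $2\delta$-ball about $x_*$ lies in $\mathcal X$ and Lemma 5 applies to $D\Psi$ on it, with constant $C$. Require also that $2\delta$ is at most the tolerance in Theorem 3 for accuracy $\epsilon'$.

Choose $t_1$ with $|h_{t_1}(\theta_*)-h_*|<\delta/2$. For some coordinate vector $v$, the vectors $z_t=Dx_tv$ have upper growth rate at least $\lambda$ at $\theta_*$. There is thus a depth $t_2>t_1$ with
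$$
|z_{t_2}|>2Ce^{\gamma(t_2-t_1)}|z_{t_1}|.
$$
Let $U$ be a neighborhood of $\theta_*$ of radius below $\delta$ on which both strict inequalities persist and $x_0,\dots,x_{t_1}\in\mathcal X$.

Let $T$ be the upper endpoint in (3). Suppose that $\theta\in U$ has $|h_t-h_*|\le\delta$ throughout $[t_1,T]$. For large $K$, it $2\delta$-holds through depth $T$. Lemma 5 at $t=t_2$ and the bound $|z_{t_2}|\ge1$ give $|z_T|\ge e^{\gamma(T-t_2)}/(2C)$. Hence $\lambda_T\ge\lambda-2\epsilon'$, and
$$
\lambda_T(T-2K)\ge\lambda(T-2K)-2\epsilon'T\ge\log(1/\omega)+2\epsilon'T .
$$
On the event of Theorem 3, no trained $\theta$ satisfies this. ∎

### C.4 Proof of Corollary 2

Let $\mathcal B$ be the set of weights in the projection of $\mathcal X$ that resolve scale $r$. It is the complement of a projection of a Borel set, so it is Lebesgue measurable.

Suppose that $\theta'$ is obtained from $\theta$ by replacing $b$ with $b+av$, where $a\in[r,1]$. The trajectory of $\theta'$ on $u$ equals that of $\theta$ on $u+av$. The rule gives the same output on both, so $\theta$ and $\theta'$ cannot both lie in $\mathcal B$.

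Every unit segment in this direction therefore meets $\mathcal B$ in a set of diameter at most $r$. Since $\mathcal B$ is bounded, it is $Cr$-thin. Apply Theorem 2 with accuracy $\epsilon/2$. ∎

### C.5 Proof of Proposition 1

**The endpoint as a function of $s$.** For $s>0$, equation (4) gives $H_T=e^{-se_T}(P_G^{3^T}+\xi E)$ with $\xi=e^{se_T}-1$. Within a component, the decoder's scores tend to one as $T\to\infty$, uniformly in $\xi\ge0$. The diagonal entries of $P_G^{3^T}$ lie in $[1/N,1]$, so every score across components lies between $\xi/(N+\xi)$ and $\xi/(1+\xi)$. As in Yang et al. (2026), it follows that
$$
T_{\max}=\log_3(1/s)+O(1)\qquad\text{as }s\downarrow0. \tag{10}
$$

**Part 1.** For $0\le y\le1$, we have $y/5\le e^{-y}(1-e^{-y})\le y$. Differentiating (5) and using $e_K\nu_K\le\omega$ gives
$$
\frac{\kappa e_K^2s}5-\omega\le\ell_K'(s)\le\kappa e_K^2s\qquad\text{for }0\le se_K\le1 .
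$$
For large $K$, the equation $\ell_K'(s)=\omega\zeta$ thus has a solution between $\omega/(\kappa e_K^2)$ and $16\omega/(\kappa e_K^2)$. Equation (10) gives the endpoint.

By (4), $\|H_t-\Pi_G\|_F\le\|P_G^{3^t}-\Pi_G\|_F+\sqrt N\,se_t$. The weights therefore $\delta$-hold through a depth $T=\log_3(1/s)-O(1)$. At that depth, $\|Dx_T\|=\Theta(3^T)$ because $\kappa>0$.

**Part 2.** Let $\Sigma(s)=\sum_{k=1}^K\ell_k(s)$. Its derivative is negative for $s\le0$, so every minimizer is positive. The residuals $\nu_k$ decay doubly exponentially, so $\Sigma(0)=O(1)$.

Each $k$ with $se_k\ge1$ contributes at least $\kappa(1-e^{-1})^2/2$ to $\Sigma(s)$. At a minimizer there are only $O(1)$ such $k$, which implies $se_K=O(1)$. The stationarity equation is
$$
\kappa\sum_{k=1}^K e_ke^{-se_k}(1-e^{-se_k})=\sum_{k=1}^K e_k\nu_ke^{-2se_k}.
$$
Its left side is $\Theta(s9^K)$ and its right side is $\Theta(1)$. Thus $s=\Theta(9^{-K})$, and (10) gives the claim.

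**Part 3.** Let $\Pi$ be a projector with two components, and consider the weighted graph operators $E+u(\Pi-E)$ for $u\in[0,1]$. They are disconnected exactly when $u=1$. On this family, the ideal block acts as $h\mapsto h^3$.

Set $h_0=u+b$. Train $b$ at depth $K$ on the input $u=1$, with loss $\frac12(h-1)^2$ and $\zeta$ uniform on $[1,2]$. Equation (1) becomes
$$
3^K(1+b)^{3^K-1}\big((1+b)^{3^K}-1\big)=\omega\zeta .
$$
It has a positive solution $b=\Theta(\omega9^{-K})$, for which $\mathsf A_K=\prod_{t<K}3h_t^2=\Theta(3^K)$.

Up to depth $T=\lfloor\log_3(1/b)\rfloor$, the state increases within $[1,e]$. The weights are therefore calm through both $K$ and $T$ when $K$ is large. At depth $T$ we have $|\partial_bh_T|\ge3^T=\Theta(\mathsf A_K^2/\omega)$, which matches Theorem 1.

Finally, use the rule that outputs $1$ exactly when $h_t\to0$. It outputs $0$ on $u=1$ and outputs $1$ on $u=1-a$ for every $a\in(b,1]$. With probability one, it resolves a scale $r=\Theta(\omega/\mathsf A_K^2)$. This matches Corollary 2, and hence also Theorem 2. ∎
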